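\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\vect}{\boldsymbol}
\newcommand{\A}{\vect{A}}
\newcommand{\G}{\vect{G}}
\newcommand{\ab}{\vect{a}}
\newcommand{\bb}{\vect{b}}
\newcommand{\eb}{\vect{e}}
\newcommand{\pb}{\vect{p}}
\newcommand{\ub}{\vect{u}}
\newcommand{\vb}{\vect{v}}
\newcommand{\wb}{\vect{w}}
\newcommand{\xb}{\vect{x}}
\newcommand{\yb}{\vect{y}}
\newcommand{\zb}{\vect{z}}
\newcommand{\xib}{\vect{\xi}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\SNR}{\textsf{SNR}}

\title{A Square-Root Law for Reduced-Dimension Decision-Feedback Multiuser Detection at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the number of correlators that the reduced-dimension decision-feedback (RDDF) detector of Xie, Eldar and Goldsmith needs at high SNR, when $K$ randomly chosen users out of an arbitrarily large population of $N$ send random binary symbols. The coherence-based guarantee for this detector uses on the order of $K^2\log N$ correlators, and average-case guarantees for related greedy methods use on the order of $K\log N$. Suppose that the amplitudes are drawn independently from a continuous distribution on $[1,1.5]$, however narrow. We construct a front-end with which the unmodified detector attains any fixed probability-of-symbol-error using $O(\sqrt K)$ correlators, for every $N$. The required SNR is polynomial in $N$, with a large exponent that depends on $K$, the target error and the amplitude distribution. We also prove a matching converse. If the amplitudes have bounded ratio and $N$ is sufficiently large in terms of $K$, then with any front-end of $M$ correlators the detector succeeds with probability $O((M+\log^4K)/\sqrt K)$.
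\end{abstract}

\section{Introduction}

In multiuser detection (MUD), a receiver observes the superposed waveforms of many users and must recover their symbols \cite{Verdu}. A conventional receiver devotes one analog correlator to each of the $N$ users. When only $K\ll N$ users transmit, most of this hardware can be removed. The reduced-dimension multiuser detector (RD-MUD) of Xie, Eldar and Goldsmith \cite{XEG} keeps $M$ correlators, specified by an $M\times N$ coefficient matrix $\A$ with unit-norm columns. Their reduced-dimension decision-feedback (RDDF) detector then repeats one step $K$ times. It finds the column most correlated with the residual, decides the symbol of that user, and subtracts the user at its known amplitude.

The analysis in \cite{XEG}, which builds on \cite{BEE}, requires the coherence of $\A$ to be below $1/(2K-1)$. A random partial Fourier matrix meets this condition with $M=O(K^2\log N)$. It is also observed in \cite{XEG} that without noise a single active user is found with two correlators, however large $N$ is. This raises two questions. Can the dependence on $N$ be removed when several users are active? If so, how must $M$ grow with $K$?

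For random active sets and amplitudes of bounded ratio, the best guarantees we know for largest-correlation rules are of order $K\log N$. Tropp and Gilbert \cite{TG} proved this for orthogonal matching pursuit (OMP) with Gaussian matrices, and Fletcher and Rangan \cite{FR} sharpened the bound to $2K\log(N-K)$. Fletcher, Rangan and Goyal \cite{FRG} pointed out that these requirements do not improve as the SNR grows. They reached $O(K)$ measurements at high SNR with a different algorithm, sequential OMP, and with deliberately shaped transmit powers. Peeling decoders also use $O(K)$ measurements, but rely on explicit tests for bins that contain a single user \cite{SHOFA,PR}.

The lower bounds we know address other questions. They concern greedy methods with particular random matrices \cite{Rauhut}, linear readout of all sparse vectors \cite{GKP}, or recovery that is stable under perturbations \cite{DIPW}. Information-theoretic arguments give nothing in the noise-free limit, since the symbols are discrete and an exhaustive search then needs only one correlator.

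In this work we show that the answer for the RDDF detector is $\Theta(\sqrt K)$, for any fixed error probability averaged over the active set and the symbols. In particular, the detector can work with far fewer correlators than there are active users. The construction assumes amplitudes with a continuous distribution on $[1,1.5]$, as in the near-far experiment of \cite{XEG}, and a very high SNR. It uses no power control and leaves the detector unchanged. Its columns are nearly parallel, so its coherence is close to one. The converse holds for every $\A$, all amplitudes of bounded ratio and every noise level, once $N$ is large enough in terms of $K$.

The construction combines the hashing used by peeling decoders with the geometric weights familiar from superposition coding \cite{Cover} and power shaping \cite{FRG}. Here the weights are applied by the front-end. The converse borrows the disjoint-translates argument of Danzer and Gr\"unbaum \cite{DG}, bases of maximal determinant \cite{AK}, and an averaging device of Shamir and Zhang \cite{SZ}. It also uses theorems of Erd\H{o}s \cite{Erdos} and Kleitman \cite{Kleitman}.

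Section \ref{sec:background} gives the model and recalls the detector. Section \ref{sec:design} describes the front-end. Section \ref{sec:performance} states the performance guarantee and the lower bound, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and use natural logarithms. The Euclidean norm is $\|\cdot\|$. We identify $\mathbb{C}^M$ with $\mathbb{R}^{2M}$, so that $\la\ab,\yb\ra=\Re[\ab^H\yb]$. Sums and differences of sets of vectors are taken elementwise, and $\mathrm{conv}$ denotes the convex hull.

\subsection{System Model}

The output of the RD-MUD front-end is \cite{XEG}
\begin{equation}
\yb=\sum_{n\in\mathcal I}r_nb_n\ab_n+\wb,
\end{equation}
where $\ab_1,\dots,\ab_N$ are the unit-norm columns of $\A\in\mathbb{C}^{M\times N}$. The amplitudes $r_n>0$ are known to the detector. The noise $\wb$ is Gaussian with zero mean and covariance $\sigma^2\A\G^{-1}\A^H$, where $\G$ is the Gram matrix of the signature waveforms. We put
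\begin{equation}
\SNR=\frac{1}{\sigma^2\lambda_{\max}(\G^{-1})}.
\end{equation}
For amplitudes in $[1,3/2]$, this is within a factor $9/4$ of the minimum SNR of \cite{XEG}.

The active set $\mathcal I$ is a uniformly random $K$-subset of $[N]$, with $K$ known. The symbols $b_n\in\{1,-1\}$ are independent and equiprobable. The active set, symbols, amplitudes and noise are mutually independent. We write $x_n=r_nb_n$ and call $b_n$ the \emph{sign} of the active user $n$.

\subsection{RDDF Detector}

The detector starts from the residual $\yb_0=\yb$. For $t=0,\dots,K-1$ it computes
\begin{equation}
n=\arg\max_{l\in[N]}|\la\ab_l,\yb_t\ra|,\qquad
\hat b_n=\mathrm{sgn}\la\ab_n,\yb_t\ra,\qquad
\yb_{t+1}=\yb_t-r_n\hat b_n\ab_n. \label{rddf}
\end{equation}
Ties go to the smallest index. The detector succeeds if it selects each active user once, with the correct symbol. The probability-of-symbol-error $P_e$ is the probability that it does not succeed. An active user is \emph{pending} until it has been subtracted.

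\section{A Multiscale Front-End}\label{sec:design}

\subsection{Blocks and Requests}

We assemble $\A$ from smaller pieces. A \emph{block} is a set $U$ of users together with real unit vectors $(\ab_n)_{n\in U}$. The \emph{balance} $Z(U)$ of a set of users is the sum of $x_n$ over its pending users. The \emph{residual} of the block is $\yb_U=\sum x_n\ab_n$, again summed over its pending users.

A \emph{request} is a sign $s\in\{1,-1\}$. The block answers it with the user $n\in U$ that maximizes $s\la\ab_n,\yb_U\ra$. The answer is \emph{correct} if $n$ is pending and has sign $s$, and in that case $n$ is subtracted. The \emph{margin} is the amount by which the winning value exceeds all the others.

A request is \emph{natural} if $sZ(U)>0$. A sequence of requests is \emph{$q$-admissible} if every request after the first $q$ is natural. A block is \emph{$q$-reliable} if it answers every $q$-admissible sequence correctly.

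These definitions are motivated by the following observation. If all columns share a dominant common coordinate, then every correlation in (\ref{rddf}) has the sign of the total balance. The detector therefore issues natural requests to the block formed by the other coordinates.

\subsection{Pools}

Split $\mathbb{R}^{2B}$ into $B$ orthogonal planes, and assign each user to an independent, uniformly random plane. Let $\pb_n$ be the vector $(\cos(n/N),\sin(n/N))$ in the plane of user $n$. Distinct users of the same plane satisfy
\begin{equation}
\tfrac12\le\la\pb_n,\pb_l\ra\le1-\frac{1}{3N^2}. \label{plane}
\end{equation}
A \emph{pool} is a block with $\ab_n=\pb_n$. It consists of $B$ copies of the two-correlator receiver of \cite{XEG}, and it works when no two active users share a plane. Serving $q$ arbitrary requests in this way costs on the order of $q^2$ dimensions.

\subsection{Composite Blocks}\label{sec:composite}

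The users of a \emph{composite block} are divided into two halves $U^{+}$ and $U^{-}$. We write $o_n=\pm1$ for the half of user $n$. Each half consists of the following parts:
\begin{itemize}
\item $J$ groups of \emph{anchors};
\item $J$ \emph{buffers}, each of which is a smaller block with its own vectors $\ab'_n$;
\item one \emph{stack}, whose users receive independent uniform \emph{levels} $\ell_n\in[L]$.
\end{itemize}
Each half has $B$ planes for its anchors, $B$ planes for its stack, a subspace for each buffer, and orthonormal vectors $\eb_0,\dots,\eb_J$. All of these, in both halves, are mutually orthogonal. For small $\tau,\delta>0$, define
\begin{equation}
\vb_n=\begin{cases}
\pb_n+\tau\eb_k,& n\text{ in anchor group }k,\\
\tau^3\eb_0+\tau^4\eb_k+\tau^5\ab'_n,& n\text{ in buffer }k,\\
\tau^{5+\ell_n}\pb_n,& n\text{ in the stack},
\end{cases}
\qquad
\ab_n=\Big(o_n\sqrt{1-\delta^2\|\vb_n\|^2},\ \delta\vb_n\Big). \label{composite}
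\end{equation}

Most users belong to the stacks. Many active users share each stack plane, and the weights $\tau^{\ell_n}$ allow them to be removed one after another. However, the normalization in (\ref{composite}) subtracts from each correlation a penalty proportional to $\kappa\|\vb_n\|^2$, where
\begin{equation}
\kappa=|T|,\qquad T=Z(U^+)-Z(U^-). \label{kappa}
\end{equation}
A stack finds the right level only when $\kappa$ is less than twice the amplitude of the user. With $m$ active users, $\kappa$ is initially of order $\sqrt m$. The anchors divert requests to the buffers until $\kappa$ is small, and only then can the anchors themselves be detected. As a result, the buffers need to serve only $O(\sqrt m)$ arbitrary requests.

\subsection{Choice of $\A$}

We use the composition twice. The outer block contains all users. Its buffers are composite blocks with $O(\sqrt K)$ active users each. Their buffers in turn are pools with $O(K^{1/4})$ active users each. Each of the three tiers costs $O(\sqrt K)$ dimensions. Adding one dominant common coordinate to the outer block gives $\A$.

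\section{Performance of the RDDF Detector}\label{sec:performance}

\subsection{Performance Guarantee}

\begin{thm}\label{thm:upper}
For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let the amplitudes be independent, with a common distribution $F$ on $[1,3/2]$ that has no atoms. For every $K\ge1$ there is an exponent $c=c(K,\epsilon,F)$, and for every $N\ge\max(K,2)$ there is a real matrix $\A$ with unit-norm columns and
\[
M\le C_\epsilon\sqrt K
\]
rows, such that the RDDF detector has $P_e\le\epsilon$ whenever $\SNR\ge N^{c}$. The matrix depends on neither the realized amplitudes nor the signature waveforms.
\end{thm}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\textit{Remarks:}
\begin{enumerate}
\item[(1)] The error probability is averaged over the active set, the symbols and the amplitudes. The coherence-based guarantee of \cite{XEG} holds for each of them separately, and Theorem \ref{thm:upper} does not replace it in that role.
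\item[(2)] Some polynomial growth of the SNR is unavoidable when $M$ does not depend on $N$. The front-end projects the received waveform onto at most $2M$ real dimensions, and the mean signal energy is at most $9K/4$. For any detector with $P_e\le\epsilon$, Fano's inequality gives
\[
(1-\epsilon)\log\binom NK-\log2\le M\log\Big(1+\frac{9K}{8M\sigma^2}\Big).
\]
Our exponent $c$ is much larger than this bound requires.
\end{enumerate}

\subsection{Lower Bound on the Number of Correlators}

\begin{thm}\label{thm:lower}
For every $D\ge1$ there is a constant $C_D$ with the following property. Let $K\ge2$, and let $N$ be sufficiently large in terms of $K$. For every $\A\in\mathbb{C}^{M\times N}$ with unit-norm columns, all amplitudes $r_1,\dots,r_N\in[1,D]$, and any noise independent of the active set and the symbols, including zero noise, the RDDF detector satisfies
\begin{equation}
1-P_e\le C_D\,\frac{M+\log^4K}{\sqrt K}.
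\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The proof rests on a conflict between two properties of the detector. First, its decision regions are convex. In a large population this implies that at most $2M$ of the pending users can be identified at any moment, and that the symbols have no influence on which users these are. Second, the detector always selects a user whose signed column is aligned with the residual. With only $2M$ candidates of random sign, it can sustain a strong alignment only briefly. Success therefore forces $\yb$ to lie close to a vector whose correlations are all small, and this is unlikely unless $M$ is of order $\sqrt K$.

Conditioning on the amplitudes in Theorem \ref{thm:lower}, and using $M\ge1$ for small $K$, we obtain the following.

\begin{corollary}
Fix $\epsilon\in(0,1)$. Let the amplitudes be as in Theorem \ref{thm:upper}, and assume there is no noise. Let $M^*(K)$ be the least $M$ such that, for every $N\ge K$, some $M\times N$ matrix with unit-norm columns gives the RDDF detector $P_e\le\epsilon$. Then
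\[
c_\epsilon\sqrt K\le M^*(K)\le C_\epsilon\sqrt K,
\]
with positive constants that depend only on $\epsilon$.
\end{corollary}

\section{Conclusions and Discussions}\label{sec:conclusion}

For random activity, continuously distributed amplitudes in $[1,3/2]$ and sufficiently high SNR, order $\sqrt K$ correlators are necessary and sufficient for the RDDF detector to serve populations of every size at a fixed error probability. In this regime neither the factor $\log N$ nor small coherence is a requirement of the detector. The square root comes from the imbalance of $K$ random symbols.

The construction identifies a limit and is not meant as a practical receiver, because its many scales demand very high SNR and arithmetic precision. Three questions remain open. Theorem \ref{thm:upper} allows amplitudes that are arbitrarily close to one another, but it does not cover exactly equal amplitudes, for which a balance can vanish. The population size required by Theorem \ref{thm:lower} is very large, and we do not know whether $N$ polynomial in $K$ suffices. Finally, we have not determined the best dependence on $\epsilon$ or the best SNR exponent.

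\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We say that the active amplitudes are \emph{generic} if
\begin{equation}
\Big|\sum_{n\in\mathcal I}c_nr_n\Big|\ge\gamma\quad\text{for every nonzero }(c_n)\in\{-1,0,1\}^{\mathcal I}. \label{generic}
\end{equation}
Since $F$ has no atoms, we can choose $\gamma=\gamma(K,\epsilon,F)\in(0,1]$ so that (\ref{generic}) fails with probability at most $\epsilon/4$. Until the last step of the proof, we fix $\mathcal I$ and generic amplitudes in $[1,3/2]$. Note that (\ref{generic}) also holds with $x_n$ in place of $r_n$.

\begin{lemma}\label{lem:balance}
Suppose that a set of users with balance $Z$ receives natural requests, all answered correctly. After at most $|Z|$ steps its balance has magnitude at most $3/2$, and this remains true afterwards. From then on, any three consecutive requests include both signs.
\end{lemma}
\begin{proof}
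A step replaces $|Z|$ by $\big||Z|-r\big|$ for some $r\in[1,3/2]$, which gives the first claim. If $|Z|\le3/2$, two consecutive steps of sign $s$ leave $sZ\le-1/2$, so the next request is $-s$.
\end{proof}

We next analyze a stack in combinatorial terms. Number its active users $1,\dots,n$ in increasing order of priority. In the application, a smaller level means a higher priority. The \emph{head} of a plane is its highest-numbered pending user. The \emph{stack rule} answers a request $s$ with the highest-numbered head of sign $s$, and fails if there is none.

\begin{lemma}\label{lem:stack}
For every $\eta>0$ there is a constant $C$ such that the following holds. Let $\omega\ge C(q+\sqrt n)$ be an integer, and suppose that $n\ge4\omega$ and $B\ge5000\omega$. Then, with probability at least $1-\eta$ over the planes and the signs, the stack rule fails on no $q$-admissible sequence.
\end{lemma}
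\begin{proof}
Let $h_1$ be a large integer depending on $\eta$, and take $C\ge\max(h_1,100)$. Define $g_j=\min(h_j,\omega)$ and $h_{j+1}=h_j+g_j$, stopping at the last index $k$ with $h_k\le n-\omega$. Put $h_{k+1}=h_{k+2}=n$. Then $g_{k-1}=g_k=\omega$ and $g_{j+1}\le2g_j$, and the window $(h_j,h_{j+2}]$ contains at most $3g_j$ users. Let $S_h=x_1+\dots+x_h$. Consider the following events, where $j$ ranges over $[k]$.
\begin{enumerate}
\item[(a)] $|S_{h_j}|\le g_j/100$, and $|S_n|\le\omega/100$.
\item[(b)] At most $g_j/100$ users of $(h_j,h_{j+2}]$ share a plane with a higher-numbered user of that window.
\item[(c)] The interval $(h_k,n]$ contains at least $\omega/3$ users of each sign.
\item[(d)] Users $1,\dots,h_2$ lie in distinct planes.
\end{enumerate}
For (a), apply Chebyshev's inequality to the geometrically increasing values $h_j<\omega$, and Kolmogorov's maximal inequality to the rest. The failure probability is $O(1/h_1+n/\omega^2)$. The count in (b) is dominated by a binomial variable with parameters $3g_j$ and $3\omega/B$. It exceeds $g_j/100$ with probability at most $(900e\omega/B)^{g_j/100}\le2^{-g_j/100}$. At most $n/\omega\le\omega$ indices have $g_j=\omega$, so the sum of these bounds is small when $h_1$ is large. Event (c) fails with probability $O(1/\omega)$, and (d) with probability at most $4h_1^2/B$. Choosing first $h_1$ and then $C$ large makes the total at most $\eta$.

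Assume (a)--(d), and suppose that some $q$-admissible sequence ends in a failure. Let $t_j$ be the first step that is not answered by a user numbered above $h_j$. The failing step is such a step, so these times exist, and $t_k\le\dots\le t_1$.

By (b) and (c), more than $\omega/4$ users of each sign above $h_k$ are heads from the start. Hence more than $\omega/4$ steps precede $t_k$. We have $q\le\omega/100$, and after $q$ steps the balance has magnitude at most $\omega/40$. By Lemma \ref{lem:balance}, from step $t_k$ on all requests are natural and any three consecutive ones include both signs. In particular, from then on the highest-numbered pending user is always removed within three steps.

We show by downward induction on $j$ that, at the start of step $t_j$,
\begin{equation}
\text{at most $g_j/25$ users above $h_j$ are pending, and none above $h_{j+1}$.} \label{window}
\end{equation}
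No user above $h_{j+2}$ is pending at that time. This is trivial for $j=k$, and otherwise it follows from the induction hypothesis. Let $s$ be the request at step $t_j$. No pending user of sign $s$ above $h_j$ is a head, so by (b) there are at most $g_j/100$ such users. Let $u$ be the number of pending users of sign $-s$ above $h_j$. Users $1,\dots,h_j$ are all pending and the request is natural, so
\[
0<sZ\le\frac{g_j}{100}+\frac32\cdot\frac{g_j}{100}-u.
\]
This proves the first part of (\ref{window}).

The second part is trivial for $j=k$. For $j<k$, all $g_j$ users of $(h_j,h_{j+1}]$ were pending at the start of step $t_{j+1}$. The first part therefore gives $t_j-t_{j+1}\ge24g_j/25$. At step $t_{j+1}$, at most $2g_j/25$ users above $h_{j+1}$ were pending, and they are all removed within $6g_j/25$ steps. This proves (\ref{window}).

No step before $t_1$ fails. From $t_1$ on, every pending user is a head, by (\ref{window}) and (d). A natural request always finds a pending user of its sign. So no later step fails either, which is a contradiction.
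\end{proof}

We now determine how a composite block answers a request $s$. Suppose that the block has a pending user, so that $\kappa\ge\gamma$ in (\ref{kappa}). Call the half $U^o$ with $soT>0$ the \emph{selected} half. Thus
\begin{equation}
\kappa=sZ(U^o)-sZ(U^{-o}). \label{selected}
\end{equation}
In this half, let $W_k$ be the balance of anchor group $k$ and $Z_k$ the balance of buffer $k$. Put $Z_{\rm b}=\sum_kZ_k$, and let $Z_{\rm s}$ be the balance of the stack. Buffer $k$ is \emph{open} if anchor group $k$ has no pending user.

\begin{lemma}\label{lem:route}
Suppose that, in each half, the active anchors lie in distinct planes and the active stack users have distinct levels. Given $c'\ge0$, we can take $\tau$ and $\delta$ to be negative powers of $N$, with exponents depending only on $K,\gamma,L,c'$, so that the selected half handles the request by the first applicable rule below.
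\begin{enumerate}
\item[R1.] If a pending anchor of sign $s$ has amplitude above $\kappa/2$, the answer is the strongest such anchor.
\item[R2.] If $\max_ksW_k>0$, the request is passed to the buffer whose index attains this maximum.
\item[R3.] If $sZ_{\rm b}>\kappa/2$ and some buffer is open, the request is passed to the open buffer with the largest $sZ_k$, provided that this buffer has a pending user.
\item[R4.] Otherwise the answer is that of the stack rule, provided that $\kappa\le3/2$ and the stack rule does not fail.
\end{enumerate}
In R2 and R3 we assume that the buffer answers with margin at least $N^{-c'}$. In all cases the composite block has margin at least $N^{-c}$, with $c$ depending only on $K,\gamma,L,c'$.
\end{lemma}
\begin{proof}
Implied constants in this proof depend only on $K$. Let $\bar\vb=\sum x_l\vb_l$ and $Q=\sum o_lx_l\|\vb_l\|^2$, with sums over the pending users of the block. Expanding the square roots in (\ref{composite}) gives, for $n$ in the selected half,
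\begin{equation}
s\la\ab_n,\yb_U\ra=\kappa-\tfrac12\delta^2soQ+\delta^2\Phi_n+O(\delta^4),\qquad
\Phi_n=s\la\vb_n,\bar\vb\ra-\tfrac\kappa2\|\vb_n\|^2. \label{expand}
\end{equation}
In the other half the value is $-\kappa+O(\delta^2)$. It therefore suffices to compare the numbers $\Phi_n$.

Let $\bar\pb=\sum x_l\pb_l$, summed over the pending anchors of the half, and let $\yb'_k$ be the residual of buffer $k$. For an anchor,
\begin{equation}
\Phi_n=s\la\pb_n,\bar\pb\ra-\tfrac\kappa2+O(\tau^2). \label{phiA}
\end{equation}
For a user of buffer $k$,
\begin{equation}
\Phi_n=\tau^5sW_k+\tau^6\big(sZ_{\rm b}-\tfrac\kappa2\big)+\tau^8\big(sZ_k-\tfrac\kappa2\big)+\tau^{10}\big(s\la\ab'_n,\yb'_k\ra-\tfrac\kappa2\big). \label{phiB}
\end{equation}
For a stack user whose plane has head $h$,
\begin{equation}
\tau^{-10}\Phi_n=\tau^{\ell_n+\ell_h}\big(sx_h\la\pb_n,\pb_h\ra+O(\tau)\big)-\tfrac\kappa2\tau^{2\ell_n}. \label{phiS}
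\end{equation}
The first term of (\ref{phiS}) is absent if the plane has no pending user. In particular, $\Phi_n=O(\tau^{12})$ on the stack.

By (\ref{generic}), each of $W_k$, $W_k-W_{k'}$ and $Z_k-Z_{k'}$, with $k\ne k'$, has magnitude at least $\gamma$ unless it involves no pending user. By (\ref{selected}), $2sZ_{\rm b}-\kappa$ is a sum of all the pending $x_l$ with coefficients $\pm1$. So is $2r_l-\kappa$ for a pending anchor $l$ of sign $s$. These numbers also have magnitude at least $\gamma$. We take $\tau=N^{-a}$, with $a$ so large that every $O(\tau)$ term is below $\min(\gamma,N^{-2})/100$.

If R1 applies, (\ref{plane}) and (\ref{phiA}) show that the stated anchor has $\Phi_n\ge\gamma/4$ and beats every other anchor. All remaining users have $\Phi_n=O(\tau^5)$. If R1 does not apply, every anchor has $\Phi_n\le-\gamma/4$.

Under R2, the $\tau^5$ term of (\ref{phiB}) singles out one buffer and puts it ahead of the stack. Under R3, the buffers that are not open have $sW_k\le-\gamma$, and hence $\Phi_n<0$. The $\tau^6$ term puts the open buffers ahead of the stack, and the $\tau^8$ term singles out one of them. In both cases, only the last term of (\ref{phiB}) varies within the chosen buffer. The winner is therefore that buffer's own answer.

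Under R4, all anchors and buffer users have $\Phi_n<0$. By (\ref{plane}) and (\ref{phiS}), a stack user also has $\Phi_n<0$ unless its plane has a head $h$ of sign $s$ and $\ell_n\ge\ell_h$. Let $h^*$ be the head of sign $s$ with the smallest level $\ell^*$. Since $r_{h^*}-\kappa/2\ge1/4$, we have $\Phi_{h^*}\ge\tau^{10+2\ell^*}/5$. By (\ref{plane}), any other user with the same plane and level falls short of $\Phi_{h^*}$ by at least $\tau^{10+2\ell^*}/(4N^2)$. Every remaining candidate has $\Phi_n=O(\tau^{11+2\ell^*})$. Hence $h^*$ wins.

In each case the gap in $\Phi_n$ is at least $\min(\tau^{10}N^{-c'},\tau^{2L+11})$. Taking $\delta$ to be a sufficiently high power of $1/N$ in (\ref{expand}) completes the proof.
\end{proof}

A random set of users has \emph{load} $m\le K$ if each user joins it independently with probability $m/K$. An \emph{$(m,q,\eta)$-design} is a randomized assignment of unit vectors to such a set, made without reference to the active set, amplitudes or symbols, with the following property. For every $\mathcal I$ and all generic amplitudes, the resulting block is $q$-reliable with margin at least $N^{-c}$, except with probability $\eta$. The probability is over the set, the assignment and the symbols. The exponent $c$ and the dimension must not depend on $N$.

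\begin{lemma}\label{lem:design}
For every $\eta\in(0,1)$ there are constants $J$ and $C$, depending only on $\eta$, such that the following hold.
\begin{enumerate}
\item If $q\ge1$ and $Cq\le K$, there is a $(Cq,q,\eta)$-design of dimension at most $C^4q^2$.
\item Suppose that there is an $(m',q',\eta')$-design of dimension $d'$, and that
\[
q'\ge C\sqrt m,\qquad C(m'+q+1)\le m\le K.
\]
Then there is an $(m,q,\eta+2J\eta')$-design of dimension at most $C(d'+q+\sqrt m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, use a pool with $\lceil(Cq)^2/\eta\rceil$ planes. For large $C$, with probability at least $1-\eta$ its active users occupy distinct planes and include at least $q$ of each sign. Every request of a $q$-admissible sequence then finds a pending user of its sign. By (\ref{plane}) and (\ref{generic}), the strongest such user wins with margin at least $\min(\gamma,1/(3N^2))$.

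For part 2, use a composite block, assigning users to its parts independently. In each half, give every anchor group load $J$ and every buffer load $m'$. The stack receives the remaining load $m/2-J^2-Jm'$, which is at least $m/4$ for large $C$. Build each buffer from the given design. Put $E=\lceil C'\sqrt m\rceil$. We require the following of each half at the outset.
\begin{enumerate}
\item[(i)] Both signs occur among $W_1,\dots,W_J$.
\item[(ii)] There are at most $E$ active anchors, and they lie in distinct planes.
\item[(iii)] The numbers $|T|$, $|Z(U^o)|$ and $|Z_{\rm b}|$ are at most $E$.
\item[(iv)] The stack has between $m/8$ and $m$ active users, their levels are distinct, and the stack rule fails on no $(3q+7E)$-admissible sequence.
\item[(v)] Every buffer is $q'$-reliable, with the margin of its design.
\end{enumerate}

An anchor group has no active user with probability at most $e^{-J}$. Given the memberships, the other groups have independent, symmetric, nonzero balances. So (i) fails with probability at most $Je^{-J}+2^{1-J}$. By Markov's inequality, (ii) fails with probability at most $J^2/E+J^4/B$. Each quantity in (iii) has second moment at most $9m/4$. In (iv), the size condition fails with probability $O(1/m)$, and two levels coincide with probability at most $K^2/L$. Given the memberships and levels, we apply Lemma \ref{lem:stack} with $\omega=\lceil C''(q+\sqrt m)\rceil$ and $B=5000\omega$. Its hypothesis $n\ge4\omega$ follows from $m\ge C(q+1)$.

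Choose $J$, $C'$, $C''$ and $C$ large, in that order, and let $L$ be a large multiple of $K^2$. Then (i)--(iv) hold in both halves except with probability $\eta$, and $q'\ge5E$. Condition (v) fails with probability at most $2J\eta'$. The dimension is $1+2(4B+1+J+Jd')$, which is within the stated bound.

Assume (i)--(v), and consider a $q$-admissible sequence. We prove that each answer is correct, given that all earlier answers were. The block has a pending user at every request, because $m/8>q$ and later requests are natural. By Lemma \ref{lem:route}, it suffices to verify the provisos of R3 and R4 and to show that every buffer receives a $q'$-admissible sequence.

\emph{Settling.} A correct answer subtracts from $T$ a term of the same sign as $T$. So $T$ evolves as in Lemma \ref{lem:balance}. Call a step \emph{settled} if it starts with $\kappa\le3/2$. The unsettled steps come first, and there are at most $E$ of them. An R1 step that removes an anchor of amplitude $r>\kappa/2$ leaves $|\kappa-r|<r\le3/2$. Hence no anchor has been removed before an unsettled step, and by (i) such a step uses R1 or R2. In particular, R4 occurs only with $\kappa\le3/2$. At a settled step, R1 applies whenever the selected half has a pending anchor of sign $s$. Thus R2 never occurs at a settled step.

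\emph{Requests to the buffers.} Fix a half. If it handles a settled request $s$ by a rule other than R1, it has no pending anchor of sign $s$. So, as long as it has pending anchors, all its R3 steps have the same sign $s$. Each of them requires $sZ_{\rm b}>0$ and lowers $sZ_{\rm b}$ by at least one. At the first settled step, $|Z_{\rm b}|\le5E/2$. Therefore at most $E+5E/2+1\le q'$ requests reach the buffers of this half while it has pending anchors. At each of these requests every buffer of the half still has a pending user, since it is $q'$-reliable and has answered fewer than $q'$ requests.

Once the anchors of the half are gone, all its buffers are open. An R3 step then has $sZ_{\rm b}>0$, so the chosen buffer has $sZ_k>0$. This buffer has a pending user, and the request is natural for it. Each buffer thus receives a $q'$-admissible sequence.

\emph{Requests to the stack.} After the first $q+E$ steps of the composite block, all steps are settled and all requests are natural. Adding $sZ(U^o)+sZ(U^{-o})>0$ to (\ref{selected}) gives
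\begin{equation}
sZ(U^o)>\kappa/2. \label{half}
\end{equation}
So the requests handled by a half are from then on natural for that half. At the start of this period, its balance has magnitude at most $E+\frac32(q+E)$. By Lemma \ref{lem:balance}, after at most that many further steps of the half, any three consecutive steps of the half include both signs. While anchors are pending, one of every three such steps uses R1. By (ii), the anchors are gone after at most $3E$ more steps of the half. Up to this point the stack has received at most
\[
(q+E)+E+\tfrac32(q+E)+3E\le3q+7E
\]
requests. At any later R4 step all buffers are open, so $sZ_{\rm b}<\kappa/2$. Since now $Z(U^o)=Z_{\rm b}+Z_{\rm s}$, (\ref{half}) gives $sZ_{\rm s}>0$. The stack therefore receives a $(3q+7E)$-admissible sequence, and by (iv) the stack rule does not fail.
\end{proof}

We can now prove Theorem \ref{thm:upper}. Let $(J_3,C_3)$, $(J_2,C_2)$ and $(J_1,C_1)$ be the constants of Lemma \ref{lem:design} for
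\[
\eta_3=\frac\epsilon8,\qquad \eta_2=\frac{\epsilon}{32J_3},\qquad \eta_1=\frac{\epsilon}{64J_2J_3},
\]
respectively. They depend only on $\epsilon$. Put
\[
q_2=\lceil C_3\sqrt K\rceil,\qquad m_2=3C_2q_2,\qquad q_1=\lceil C_2\sqrt{m_2}\rceil,\qquad m_1=C_1q_1.
\]
Then $q_2,m_2=O(\sqrt K)$ and $q_1,m_1=O(K^{1/4})$. For $K$ above a threshold depending only on $\epsilon$, we have $m_1\le q_2$ and $C_3(m_2+1)\le K$.

Part 1 of Lemma \ref{lem:design} gives an $(m_1,q_1,\eta_1)$-design. Part 2 turns it into an $(m_2,q_2,\epsilon/(16J_3))$-design. A second application of part 2 gives a $(K,0,\epsilon/4)$-design. All three have dimension $O(\sqrt K)$. For $K$ below the threshold, a single pool with $\lceil4K^2/\epsilon\rceil$ planes is a $(K,0,\epsilon/4)$-design whose dimension is bounded in terms of $\epsilon$.

A set of load $K$ contains all users. Let $\ab'_n$ be the vectors of this design, and $N^{-c_0}$ its margin, with $c_0\ge0$. Define the columns of $\A$ by
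\[
\ab_n=\big(\sqrt{1-\zeta},\ \sqrt\zeta\,\ab'_n\big),\qquad \zeta=\frac{\gamma}{8K}.
\]
Suppose that the first $t<K$ iterations of (\ref{rddf}) were correct. Let $Z$ and $\yb'$ be the balance and the residual of the block. Then
\[
\la\ab_n,\yb_t\ra=(1-\zeta)Z+\zeta\la\ab'_n,\yb'\ra+\la\ab_n,\wb\ra.
\]
The first term has magnitude at least $7\gamma/8$, and the second at most $3\gamma/16$. If $\|\wb\|<\zeta N^{-c_0}/2$, all correlations have the sign of $Z$. If the block is also $0$-reliable with margin $N^{-c_0}$, the largest magnitude belongs to its answer to the natural request. The next iteration is then correct, and by induction the detector succeeds.

By averaging, we can fix the randomness of the design so that genericity or reliability fails with probability at most $\epsilon/2$. Finally,
\[
\mathbb{E}\|\wb\|^2=\sigma^2\,\mathrm{tr}(\A\G^{-1}\A^H)\le N/\SNR.
\]
By Markov's inequality, the condition on $\wb$ fails with probability at most $\epsilon/2$ when $\SNR\ge N^c$, for a suitable $c=c(K,\epsilon,F)$. This proves Theorem \ref{thm:upper}.

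\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Implied constants in this appendix depend only on $D$. Put $d=\max(2M,\lceil\log^4K\rceil)$, and regard the columns as vectors in $\mathbb{R}^d$. We may assume that $K$ exceeds a large constant and that $d$ is at most a small constant times $\sqrt K$, since otherwise the bound is trivial. We condition on the noise, so $\wb$ is a fixed vector.

We use two published results.
\begin{itemize}
\item \emph{Erd\H{o}s \cite{Erdos}.} Given $K$, $Q$ and $\alpha>0$, if $N$ is large enough, every subset of $[N]^K$ with at least $\alpha N^K$ elements contains a product $X_1\times\dots\times X_K$ with all $|X_j|=Q$.
\item \emph{Kleitman \cite{Kleitman}; see also \cite[Ch.~4]{Bollobas}.} If $\xib_1,\dots,\xib_g$ have norm greater than one in a normed space, then any closed ball of radius one contains $\sum_i\pm\xib_i$ for at most $\binom{g}{\lfloor g/2\rfloor}\le2^g/\sqrt g$ choices of the signs. The same holds for a seminorm, by passing to the quotient space.
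\end{itemize}

Generate the active set as a uniform ordered tuple $(n_1,\dots,n_K)$ of distinct users, and let $b_j$ be the symbol in position $j$. The \emph{type} of a tuple records, for every $\bb\in\{1,-1\}^K$, either that the detector fails or the order in which it correctly removes the positions. There are at most $(K!+1)^{2^K}$ types.

Let $\beta=C_*d/\sqrt K$, where $C_*\ge1$ is a large constant, and suppose that the success probability exceeds $2\beta$. Then more than a fraction $\beta$ of the tuples succeed for more than a fraction $\beta$ of the symbol vectors. Apply the theorem of Erd\H{o}s to the most frequent type among these tuples. For $N$ large in terms of $K$, we obtain sets $X_1,\dots,X_K$ of size $(2d)^d+1$ such that all tuples in $X_1\times\dots\times X_K$ have this type. We will show that this type succeeds for only a fraction $O(d/\sqrt K)$ of the symbol vectors. For large $C_*$ this is a contradiction, and the theorem follows.

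Define
\[
V_j=\{r_n\ab_n:n\in X_j\},\qquad \Delta_j=\mathrm{conv}(V_j-V_j).
\]
Each $\Delta_j$ is convex and symmetric. For $j\in R\subseteq[K]$, call $j$ \emph{exposed in $R$} if
\[
r_n\ab_n-r_{n'}\ab_{n'}\notin\sum_{l\in R\setminus\{j\}}\Delta_l\quad\text{for all distinct }n,n'\in X_j.
\]
An empty sum is $\{\vect0\}$. This notion does not involve the symbols. An exposed position stays exposed when other positions are removed from $R$. Call $P\subseteq[K]$ \emph{reachable} if its elements can be removed from $[K]$ one at a time, each being exposed in the set that remains just before its removal.

\begin{lemma}\label{lem:reach}
If the type succeeds for $\bb$, then for every $t$ the first $t$ positions removed form a reachable set. The number of reachable sets of size $t$ is at most $\binom{t+d}{d}$.
\end{lemma}
\begin{proof}
Let $\mathcal C(n,s)$ be the set of residuals at which (\ref{rddf}) selects user $n$ with symbol $s$. It is an intersection of open and closed half-spaces, and hence convex. These sets are pairwise disjoint. Suppose that position $j$ is removed when the positions in $R$ remain. All tuples of the product have the same type, so by convexity
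\[
\wb+b_jr_n\ab_n+\sum_{l\in R\setminus\{j\}}b_l\,\mathrm{conv}\,V_l\ \subseteq\ \mathcal C(n,b_j)\qquad\text{for every }n\in X_j.
\]
These translates are therefore pairwise disjoint, which says exactly that $j$ is exposed in $R$.

Next we show that at most $d$ positions are exposed in any set $R$. From $\bigcup_{l\in R}(V_l-V_l)$, choose a basis of its span with the largest absolute determinant. By Cramer's rule, every vector of the union has coordinates in $[-1,1]$ in this basis. The basis vectors come from at most $d$ positions. Let $j\in R$ be any other position. In these coordinates, a translate of $V_j$ lies in a cube of side $2$ and dimension at most $d$. Since $|X_j|>(2d)^d$, two users of $X_j$ lie in the same subcube of side $1/d$. Their difference is a combination of the basis vectors whose coefficients have total magnitude at most one. It therefore lies in $\sum_{l\in R\setminus\{j\}}\Delta_l$, and $j$ is not exposed.

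To count the reachable sets, we encode such a set $P$ as follows. Start with $R=[K]$. Repeatedly take the smallest unmarked position exposed in $R$. If it belongs to $P$, write $1$ and remove it from $R$. Otherwise write $0$ and mark it. Stop when all exposed positions are marked.

At that point all of $P$ has been removed. Otherwise, the first surviving element in a valid removal order for $P$ would be exposed and unmarked. Marked positions stay exposed, so there are at most $d$ of them. If $|P|=t$, the word thus has $t$ ones and at most $d$ zeros. The word determines $P$, and no word is a proper prefix of another. Padding with zeros to length $t+d$ gives the bound.
\end{proof}

Now fix one tuple of the product. Write $\ub_j$ and $r_j$ for the column and the amplitude in position $j$, and define
\[
f(\yb)=\max_{j\in[K]}|\la\ub_j,\yb\ra|.
\]
In a successful run, $\yb_{t+1}=\yb_t-\rho_t\zb_t$, where $\rho_t\in[1,D]$ is the amplitude and $\zb_t$ the signed column of the user removed. The selection rule gives
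\[
\la\zb_t,\yb_t\ra=f(\yb_t)=:m_t,\qquad 0\le t<K.
\]

\begin{lemma}\label{lem:descent}
Let $\Lambda=D^2(1+\log K)$. In a successful run, for $0\le i<j\le K$,
\begin{align}
\|\yb_i-\yb_j\|^2&\le\sum_{t=i}^{j-1}\rho_t(2m_i-2m_t+D), \label{ineqA}\\
\la\yb_i-\yb_j,\yb_j\ra&\ge\sum_{t=i}^{j-1}\rho_t(2m_t-m_i-D). \label{ineqB}
\end{align}
If $j<K$, then also $m_j\le m_i+\Lambda$.
\end{lemma}
\begin{proof}
With sums over $i\le t<j$, expanding $\yb_i-\yb_j=\sum\rho_t\zb_t$ gives
\begin{align*}
\|\yb_i-\yb_j\|^2&=2\sum\rho_t\la\zb_t,\yb_i-\yb_t\ra+\sum\rho_t^2,\\
\la\yb_i-\yb_j,\yb_j\ra&=\sum\rho_tm_t-\tfrac12\|\yb_i-\yb_j\|^2-\tfrac12\sum\rho_t^2.
\end{align*}
Since $\la\zb_t,\yb_i\ra\le m_i$, the first identity yields (\ref{ineqA}). Substituting (\ref{ineqA}) into the second yields (\ref{ineqB}).

For the last claim we use suffix averages, as in \cite{SZ}. Fix $j<K$, and let $\bar m_i$ be the average of $m_i,\dots,m_j$ with weights $\rho_i,\dots,\rho_j$. Applying (\ref{ineqA}) to the pair $(i,j+1)$ gives $\bar m_i\le m_i+D/2$. Hence
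\[
(\rho_{i+1}+\dots+\rho_j)(\bar m_{i+1}-\bar m_i)=\rho_i(\bar m_i-m_i)\le D^2/2,
\]
so $\bar m_{i+1}-\bar m_i\le D^2/(2(j-i))$. Summing these increments,
\[
m_j=\bar m_j\le m_i+\frac D2+\frac{D^2}{2}(1+\log K)\le m_i+\Lambda.\qedhere
\]
\end{proof}

Combining the last two lemmas confines the front-end output of a successful run to a fixed convex set.

\begin{lemma}\label{lem:confine}
There is a constant $C_1$ such that, for all but a fraction $2e^{-d}$ of the symbol vectors, success implies that $\yb_0$ lies in
\[
\mathcal K=\{\pb+\zb:\ \|\pb\|\le C_1d,\ f(\zb)\le C_1\sqrt d\}.
\]
\end{lemma}
\begin{proof}
Let $C_0$ be a large integer. Put $t_k=C_0dk^2$ for $0\le k\le k_*=\lceil3\log d\rceil$. Since $d\le\sqrt K$ and $K$ is large, $t_{k_*}<K$. For $P\subseteq[K]$, let
\[
\yb(P)=\wb+\sum_{j\notin P}r_jb_j\ub_j.
\]
Fix sets $P\subset P'$ of sizes $t_{k-1}$ and $t_k$, and condition on the symbols outside $P'$. Then $\la\yb(P)-\yb(P'),\yb(P')\ra$ is a sum of $t_k-t_{k-1}$ independent symmetric terms, each of magnitude at most $Df(\yb(P'))$. By Hoeffding's inequality,
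\begin{equation}
\la\yb(P)-\yb(P'),\yb(P')\ra\le\tfrac12(t_k-t_{k-1})f(\yb(P')) \label{unbiased}
\end{equation}
fails with probability at most $\exp(-C_0d(2k-1)/(8D^2))$. By Lemma \ref{lem:reach}, there are at most $(e(1+C_0k^2))^{2d}$ such pairs of reachable sets. For large $C_0$, it follows that (\ref{unbiased}) holds for all $k\in[k_*]$ and all reachable pairs, except with probability $\sum_{k\ge1}e^{-dk}\le2e^{-d}$.

Suppose that this event holds and that the run is successful. Take $i=t_{k-1}$ and $j=t_k$. The sets removed by these times are reachable, and $m_t\ge m_j-\Lambda$ for $t<j$. Compare (\ref{ineqB}) with (\ref{unbiased}), using $\sum\rho_t\ge j-i$. This gives $2(m_j-\Lambda)-m_i-D\le m_j/2$. Since $D\le\Lambda$,
\begin{equation}
m_{t_k}\le\tfrac23m_{t_{k-1}}+2\Lambda. \label{contract}
\end{equation}
The function $f$ is $1$-Lipschitz, so $m_0\le m_{t_1}+Dt_1$. Together with (\ref{contract}), this yields $m_0=O(d)$. Iterating (\ref{contract}),
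\[
m_{t_k}=O\big((2/3)^kd+\Lambda\big).
\]
In particular, $f(\yb_{t_{k_*}})=O(\Lambda)=O(\sqrt d)$. By (\ref{ineqA}) and $m_t\ge0$,
\[
\|\yb_0-\yb_{t_{k_*}}\|\le\sum_{k=1}^{k_*}O\Big(\sqrt{dk\big((2/3)^kd+\Lambda\big)}\Big)=O\big(d+\sqrt d\,\log^2K\big)=O(d).
\]
Hence $\yb_0\in\mathcal K$ for a suitable $C_1$.
\end{proof}

It remains to show that the output rarely lies in this set.

\begin{lemma}\label{lem:small}
For uniformly random symbols, $\mathbb{P}\{\yb_0\in\mathcal K\}=O(d/\sqrt K)$.
\end{lemma}
\begin{proof}
Let $h=\lceil C_2d^2\rceil$ for a large constant $C_2$, and form $g=\lfloor K/h\rfloor\ge1$ disjoint groups of $h$ positions. For one group, let $\vect U$ be the $d\times h$ matrix of its columns, let $\xb$ be the vector with entries $r_jb_j$, and put $\xib=\vect U\xb$. Let $\vect\Pi$ be the orthogonal projection onto the row space of $\vect U$.

We have $\mathbb{E}\|\xib\|^2\ge h$ and $\mathbb{E}\|\xib\|^4\le3(\mathbb{E}\|\xib\|^2)^2$. By the Paley--Zygmund inequality, $\|\xib\|^2\ge h/2$ with probability at least $1/12$. Also $\mathbb{E}\|\vect\Pi\xb\|^2\le D^2d$, so $\|\vect\Pi\xb\|\le5D\sqrt d$ except with probability $1/25$. Both inequalities hold with probability at least $1/24$.

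When they hold, $\xib\notin\mathcal K$. Indeed, a decomposition $\xib=\pb+\zb$ as in the definition of $\mathcal K$ would give
\[
\|\xib\|^2=\la\xib,\pb\ra+\la\vect\Pi\xb,\vect U^\top\zb\ra
\le C_1d\|\xib\|+5DC_1d\sqrt h\le(1+8D)C_1d\|\xib\|.
\]
For large $C_2$, this contradicts $\|\xib\|^2\ge h/2$.

The groups are independent. By Chebyshev's inequality, at least $g/48$ of the group sums lie outside $\mathcal K$, except with probability $O(1/g)$. The set $\mathcal K$ is closed, convex and symmetric, and it contains a neighborhood of the origin. It is therefore the unit ball of a seminorm.

Multiply the symbols of each group by a further independent random sign. This changes neither the distribution of the symbols nor which group sums lie outside $\mathcal K$. Condition on everything except the new signs of those groups. Kleitman's theorem bounds the conditional probability of $\yb_0\in\mathcal K$ by $\sqrt{48/g}$. The total probability is $O(1/\sqrt g)=O(d/\sqrt K)$.
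\end{proof}

By Lemmas \ref{lem:confine} and \ref{lem:small}, the chosen type succeeds for at most a fraction $2e^{-d}+O(d/\sqrt K)$ of the symbol vectors. Since $d\ge\log^4K$, this is $O(d/\sqrt K)$, which is less than $\beta$ for large $C_*$. The contradiction shows that the success probability is at most $2\beta$ for every value of $\wb$. Averaging over $\wb$ proves Theorem \ref{thm:lower}.

\begin{thebibliography}{99}

\bibitem{Verdu} S. Verd\'u, \emph{Multiuser Detection}. Cambridge University Press, 1998.

\bibitem{XEG} Y. Xie, Y. C. Eldar, and A. Goldsmith, ``Reduced-dimension multiuser detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 6, 2013; arXiv:1109.6303.

\bibitem{BEE} Z. Ben-Haim, Y. C. Eldar, and M. Elad, ``Coherence-based performance guarantees for estimating a sparse vector under random noise,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.

\bibitem{TG} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.

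\bibitem{FR} A. K. Fletcher and S. Rangan, ``Orthogonal matching pursuit: A Brownian motion analysis,'' arXiv:1105.5853, 2011.

\bibitem{FRG} A. K. Fletcher, S. Rangan, and V. K. Goyal, ``On-off random access channels: A compressed sensing framework,'' arXiv:0903.1022, 2009.

\bibitem{SHOFA} M. Bakshi, S. Jaggi, S. Cai, and M. Chen, ``SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits,'' in \emph{Proc. Allerton Conf.}, 2012.

\bibitem{PR} S. Pawar and K. Ramchandran, ``Computing a $k$-sparse $n$-length discrete Fourier transform using at most $4k$ samples and $O(k\log k)$ complexity,'' in \emph{Proc. IEEE ISIT}, 2013.

\bibitem{Rauhut} H. Rauhut, ``On the impossibility of uniform sparse reconstruction using greedy methods,'' \emph{Sampl. Theory Signal Image Process.}, vol. 7, 2008.

\bibitem{GKP} N. Garg, J. Kleinberg, and K. Peng, ``How many features can a language model store under the linear representation hypothesis?'' arXiv:2602.11246, 2026.

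\bibitem{DIPW} K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, ``Lower bounds for sparse recovery,'' in \emph{Proc. ACM-SIAM SODA}, 2010; arXiv:1106.0365.

\bibitem{Cover} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, 1972.

\bibitem{DG} L. Danzer and B. Gr\"unbaum, ``\"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V. L. Klee,'' \emph{Math. Z.}, vol. 79, 1962.

\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches,'' in \emph{Proc. ACM STOC}, 2004.

\bibitem{SZ} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{Proc. ICML}, 2013.

\bibitem{Erdos} P. Erd\H{o}s, ``On extremal problems of graphs and generalized graphs,'' \emph{Israel J. Math.}, vol. 2, 1964.

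\bibitem{Kleitman} D. J. Kleitman, ``On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors,'' \emph{Adv. Math.}, vol. 5, 1970.

\bibitem{Bollobas} B. Bollob\'as, \emph{Combinatorics}. Cambridge University Press, 1986.

\end{thebibliography}

\end{document}
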